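# The Limits of Lifting and Moat Growing for Prize-Collecting Steiner Forest Cost Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract** Gupta, Könemann, Leonardi, Ravi and Schäfer extended the 2-budget balanced cross-monotonic cost-sharing method KLS for Steiner forests to a 3-budget balanced method for the prize-collecting problem. We ask how far their approach can be pushed.

We study two classes of cross-monotonic methods, each of which contains theirs. *Liftings* agree with KLS whenever no KLS share reaches a penalty. *Moat-based* methods charge at most the value of a packing of moats whose width is bounded by a constant times the length of the longest demand.

Neither class can reach the factor 2. For terminal pairs, liftings cannot beat $16/7$, and moat-based methods cannot beat $2.403$. If a player may own any number of terminals, the best factor in either class is exactly $1/(1-e^{-1/2})\approx 2.5415$. A single method in both classes attains this factor, also for pairs. The lower bounds hold on graphs of treewidth two and need no complexity assumptions. They do not cover methods outside the two classes.

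## 1 Introduction

### 1.1 Motivation

In the *prize-collecting Steiner forest problem (PCSF)*, each of $k$ players owns two terminals in a graph with edge costs. A provider serves a player either by connecting his terminals in a common network or by paying his penalty. We also consider *$r$-PCSF*, in which a player owns up to $r$ terminals and his penalty is due unless they are all connected to each other. Without penalties, a terminal set can be replaced by pairs.

Gupta et al. [4] proposed to share the cost of such problems by *lifting*. One takes a primal-dual method for the problem without penalties and leaves it unchanged until some player reaches his penalty. For submodular costs and for facility location, this loses nothing in budget balance. For Steiner forests it turns the factor 2 of Könemann et al. [8] into 3, while the lower bound stated in [4] is the factor 2 inherited from Steiner trees. We show that their approach can avoid part of this loss, but not all of it.

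### 1.2 Cost-Sharing Mechanisms

Let $C(S)$ be the optimal cost of serving a subset $S$ of the player set $U$. A *cost-sharing method* assigns a share $\xi_i(S)\ge0$ to each $i\in S$. It is *cross-monotonic* if $\xi_i(S)\ge\xi_i(S')$ whenever $i\in S\subseteq S'$. It is *$\beta$-budget balanced* if
$$C(S)/\beta\le\sum_{i\in S}\xi_i(S)\le C(S)\qquad\forall S\subseteq U.$$
The two inequalities are called *cost recovery* and *competitiveness*.

The *Moulin mechanism* $M(\xi)$ repeatedly rejects players who bid less than their current share. It is group-strategyproof if $\xi$ is cross-monotonic [10]. It is *$\alpha$-approximate* if, under truthful bids $v$, its output minimizes the social cost $\Pi(S)=C(S)+v(U\setminus S)$ within a factor $\alpha$.

### 1.3 Our Results and Techniques

Let $\beta^*=1/(1-e^{-1/2})\approx2.5415$. Table 1 summarizes our results. The two classes are defined in Section 2.2.

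| problem | cross-monotonic methods | lower bound | upper bound |
|---|---|---|---|
| PCSF, as in [4] | all | $2$ [8] | $3$ [4] |
| PCSF | liftings of KLS | $16/7>2.285$ | $\beta^*$ |
| PCSF | moat-based | $(6\beta^*+16)/13>2.403$ | $\beta^*$ |
| arbitrary terminal sets | either class | $\beta^*$ | $\beta^*$ |

**Table 1** Budget balance factors. The last three rows are proved in this paper.

Our main contribution is the *bypass technique* behind the lower bounds. Methods in either class collect only about half the length of a long trail from short demands on it. We place players with high and low penalties on such a trail and select some of them. We then lay a parallel route through the terminals of the selected players and fill it with new players.

The selected players now share one half-price budget with the new players. Meanwhile, other players with low penalties remain on the old route, so the provider must buy both routes or pay their penalties. By itself this argument is lossy, because the new players may pay more than a $1/\beta$ fraction of their route. We reduce this surplus by making the new route a hard instance too, recursively.

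### 1.4 Related Work

Lower bounds for cross-monotonic methods were introduced by Immorlica, Mahdian and Mirrokni [7] and applied to Steiner trees in [8]. We borrow their idea of making the payments of a fixed set negligible by combining it with many alternative extensions. Recursive graphs with parallel routes appear in the lower bounds of Imase and Waxman [6] and of Roughgarden and Sundararajan [12].

The closest lower bound is due to Könemann et al. [9], who showed that the natural LP for PCSF has integrality gap at least $9/4$. This limits methods whose shares are feasible for the dual of that LP, which the methods of [4, 8] are not in general. Section 6 uses their idea of hanging copies of an instance from subdivision vertices. Paschmanns and Traub [11] prove a limit on moat growing in a different setting, the bidirected cut relaxation for Steiner trees.

Without cross-monotonicity, PCSF has a 2-approximation by Ahmadi et al. [1], which extends to arbitrary terminal sets [2]. The constant $\beta^*$ is the guarantee of Goemans' random threshold rounding (see [13, Section 5.7]), which Hajiaghayi and Jain [5] applied to PCSF. Our upper bound is a cross-monotonic counterpart of that rounding.

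### 1.5 Organization of the Paper

Section 2 defines the two classes, and Section 3 develops the bypass technique. Sections 4, 5 and 6 derive the three lower bounds. Section 7 proves the upper bound.

## 2 Preliminaries

Let $G=(V,E)$ be a connected graph with edge costs $c$. Player $i$ has a terminal set $R_i$ and a penalty $\pi_i>0$. Let $\bar C(T)$ be the cost of a cheapest edge set that connects $R_i$ for each $i\in T$. Then
$$C(S)=\min_{T\subseteq S}\big(\bar C(T)+\pi(S\setminus T)\big).$$
The *span* of $S$ is the largest distance between two terminals of the same player of $S$.

We write $\xi(X\mid S)=\sum_{i\in X}\xi_i(S)$ and $\xi(S)=\xi(S\mid S)$. A cross-monotonic and competitive method satisfies $\xi(X\mid S)\le C(X)$, and in particular $\xi_i(S)\le\pi_i$.

### 2.1 The Steiner Forest Method

In the method KLS of [8], the terminals of a pair at distance $d$ are active until time $d/2$. A *moat* is a component of the tight edges. Every moat that contains an active terminal grows at unit rate and loads the edges leaving it. An edge is tight when its load equals its cost. The active terminals of a moat share its growth equally.

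For larger terminal sets we run KLS on all pairs within each $R_i$ and charge player $i$ the sum. We denote the resulting shares by $\bar\xi$.

**Theorem 1 ([3, 8])** *The method $\bar\xi$ is cross-monotonic and satisfies $\bar\xi(S)\le\bar C(S)$. It computes in polynomial time a forest for $S$ of cost at most $2\bar\xi(S)$. For pairs, $M(\bar\xi)$ is $O(\log^2k)$-approximate with respect to $\bar C$.*

### 2.2 Liftings and Moat-Based Methods

A method $\xi$ is a *lifting* of KLS if it coincides with $\bar\xi$ on every set $S$ with $\bar\xi_i(S)<\pi_i$ for all $i\in S$. The Lifting Theorem [4, Theorem 4] requires the two methods to grow identically until some share reaches its penalty. Hence every method to which it applies with base method KLS is a lifting.

A method $\xi$ is *moat-based* with constant $A$ if, for every $S$, there are weights $y_T\ge0$ on the vertex sets $T$ containing a terminal of $S$ such that
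$$\sum_{T:\,e\in\delta(T)}y_T\le c(e)\quad\forall e,\qquad \sum_{T\ni v}y_T\le A\cdot\mathrm{span}(S)\quad\forall v,\qquad \xi(S)\le\sum_Ty_T.$$
The sets need not be laminar or separate a demand, and the total may be divided among the players in any way. KLS and the method PSF of [4] are moat-based with $A=1/2$.

A class *achieves* $\beta$ for $r$-PCSF if every instance of treewidth at most two has a cross-monotonic and $\beta$-budget balanced method in the class. For the moat-based class, $A$ is arbitrary but must not depend on the instance.

## 3 Bypass Technique

Fix $r$, one of the two classes, and a factor $\beta$ that this class achieves for $r$-PCSF. Below, $\xi$ is any cross-monotonic and $\beta$-budget balanced method in the class.

We reduce lower bounds to the construction of *patterns*. These, and the notion of an *attainable* surplus, are defined in Section 3.3.

**Theorem 2 (Bypass Theorem)** *Suppose there is a straight pattern of type $(a,b,\varphi)$ with $0\le\varphi<b\le1$ whose players have at most $r$ terminals. Let $\rho=a+b/2$. Then $\beta\ge1/\rho$, and every surplus $D>(\rho-1/\beta)/(b-\varphi)$ is attainable.*

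### 3.1 Cells and Tracks

Fix an even constant $K\ge4$, and let $N$ be a multiple of $K$ that tends to infinity. All $o(1)$ terms refer to $N$ and are uniform over methods and tracks.

A *cell* has a first pole, a last pole, a length $\ell$ and a depth. A cell of depth 0 is an edge of cost $\ell$. A cell of depth $h\ge1$ consists of $M$ internally disjoint *branches* between its poles, numbered $1,\dots,M$. Each branch is a series of $N$ cells of depth $h-1$ and length $\ell/N$, called its *children*. The $N-1$ vertices between consecutive children are its *joints*. We identify cells and branches with their edge sets and write $|\cdot|$ for length.

Our graph is a single *root* cell of length 1 whose depth $h$ is a large constant. In Section 6 only, we also attach *closed* cells of depth $h$ and length at most 1. Both poles of a closed cell are identified with one existing vertex, and it is not considered part of the cell from which it hangs. All these graphs have treewidth at most two. The smallest edge cost $\ell_{\min}$ will not depend on $M$, and we choose $M\ge N/\ell_{\min}$.

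For each set of between 2 and $r$ vertices, and each penalty that is 2 or the length of a cell, the universe contains more than $1/\ell_{\min}$ identical players. For liftings we add a player $w$ with penalty 2 who owns the poles of the root, and we put $W=\{w\}$. For moat-based methods we put $W=\emptyset$.

A *track* $I$ is a sequence of edge-disjoint cells, none of them closed, each starting at the last pole of the previous one. Their poles are the *corners* of $I$, and $|I|$ is their total length. To *refine* a track is to replace each cell by the children of its first branch. A set of players is *short on $I$* if all its terminals are corners of $I$ and its span is at most $K|I|/N$.

The next lemma is the only place where we use the class of $\xi$.

**Lemma 1 (Half-Price Lemma)** *If $X$ is short on $I$, then $\xi(X\mid X\cup W)\le(\frac12+o(1))|I|$. For liftings, the graph is assumed to be the root cell alone.*

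*Proof* Let $d=\mathrm{span}(X)$. Suppose first that $\xi$ is moat-based. The track contains a trail of cost $|I|$ through all its corners. A vertex set that contains a corner but neither end of the trail is crossed by at least two edges of the trail. The sets containing an end have total weight at most $2Ad$. Thus $\xi(X)\le|I|/2+2Ad$.

Now let $\xi$ be a lifting. View edges as line segments, and let the *height* of a point be its distance from the first pole of the root. The corners of $I$ lie on a path of cost 1 between the poles of the root, and their heights lie in an interval of length $|I|$.

Let $X'$ consist of all copies of the players in $X$. We have $\bar\xi(X'\cup W)\le1$, and copies receive equal shares. So no KLS share reaches a penalty, and
$$\xi_w(X\cup W)\ge\xi_w(X'\cup W)=\bar\xi_w(X'\cup W).$$

Consider the run of KLS on $X'\cup W$. At time $d/2$, every point covered by a moat is within distance $d/2$ of a terminal. The covered heights therefore have measure at most $|I|+2d$.

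From then until time $1/2$, only $w$ is active. The heights covered by either of its moats form an interval containing 0 or 1, so each moat covers new heights at rate at most 1. The two moats cannot meet until all heights are covered. Hence they stay apart for at least $(1-|I|-2d)/2$ further time units. Player $w$ pays at rate 2 while they are apart and at rate 1 afterwards, so
$$\bar\xi_w(X'\cup W)\ge\frac{1-d}2+\frac{1-|I|-2d}2=1-\frac{|I|}2-\frac{3d}2.$$
Since $C(X\cup W)\le1$, competitiveness leaves at most $|I|/2+3d/2$ for $X$. ∎

### 3.2 Local Costs

For an edge set $B$ and a player set $Y$, define
$$\kappa_B(Y)=\min_{F\subseteq E}\big(c(F\cap B)+\pi(\{i\in Y:F\text{ does not connect }R_i\})\big).$$
This is the cost of serving $Y$ when all edges outside $B$ are free. If the sets $B_j\subseteq B$ are pairwise disjoint, and so are the sets $Y_j\subseteq Y$, then
$$C(Y)\ge\kappa_B(Y)\ge\sum_j\kappa_{B_j}(Y_j).\tag{1}$$

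An edge set *crosses* a cell if it contains a path between the poles inside that cell. Such a path costs at least the length of the cell. The *chain* of a branch consists of $N$ players with penalty 2, each owning the two poles of one child.

**Lemma 2** *Let $B$ be a branch whose children have length $s$.*

*(a) An edge set that connects the whole chain of $B$ crosses at least $N-1$ children. Hence the chain has local cost at least $(1-1/N)|B|$ in $B$.*

*(b) Let $c_1,\dots,c_n$ be some of the children, in order. Let $P_1,\dots,P_{n-1}$ be disjoint player sets with $\pi(P_j)\ge\theta s$, where $\theta\le1$. Suppose that each player in $P_j$ has one terminal lying between $c_j$ and $c_{j+1}$, or hanging from there, and another that can be reached from it only through a pole of $B$. Then*
$$\kappa_{c_1\cup\dots\cup c_n}(P_1\cup\dots\cup P_{n-1})\ge(n-1)\theta s.$$

*Proof* (a) If a child is not crossed, then the path between its poles crosses all other children.

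(b) Call $j$ served if some player of $P_j$ is connected. In that case $c_1,\dots,c_j$ are all crossed, or $c_{j+1},\dots,c_n$ are all crossed. If all $n$ cells are crossed, we are done. Otherwise let $c_u$ be a cell that is not crossed. Assign each served $j<u$ to $c_j$, and each served $j\ge u$ to $c_{j+1}$. These cells are distinct and crossed, so each costs at least $s$. Each index that is not served costs at least $\theta s$ in penalties. ∎

### 3.3 Patterns and Surplus

For a track $J$, let $J^+$ be the union of branches $2,\dots,M$ of its cells. A vertex of $J^+$ is *inner* if it is not a corner of $J$.

A *pattern* in an edge set $B$ consists of a track $L$ in $B$, a player set $Z$ that is short on $L$, and a random collection of *bypasses*. A bypass is a track $J$ in $B$ together with a set $X_J\subseteq Z$ that is short on $J$. In every outcome the sets $X_J$ must be disjoint, and no inner vertex of a set $J^+$ may lie in a cell of $L$ or in the set $J'^+$ of another bypass.

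The pattern has *type* $(a,b,\varphi)$ if the following hold.

- **(P1)** $\mathbb E\sum_J|J|=(\varphi+o(1))|L|$.
- **(P2)** $\mathbb E\,x(Z\setminus\bigcup_JX_J)\le(a+o(1))|L|+b\,x(Z)$ for every vector $x$ with $0\le x_i\le\pi_i$.
- **(P3)** $\kappa_{B\setminus\bigcup_JJ^+}(Z)\ge(1-o(1))|L|$ in every outcome.

A *straight pattern* is a rule that gives a pattern in every sufficiently deep branch $B$. It may use only cells a bounded number of levels below $B$, and $L$ must run from the first to the last pole of $B$. Thus $|L|=|B|$.

A number $D$ is an *attainable surplus* if the following holds for every track $I$ whose cells have at least some constant depth, and every $X$ that is short on $I$. There is a player set $Y$ such that
$$\xi(X\cup Y\mid W\cup X\cup Y)\le\kappa_{I^+}(Y)/\beta+(D+o(1))|I|,\tag{2}$$
where each player of $Y$ has all his terminals in $I^+$, and at least one of them is inner. The last condition keeps the player sets constructed below disjoint.

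**Lemma 3** *The surplus $1/2-1/\beta$ is attainable.*

*Proof* Let $Y$ consist of the chains of the second branches of the cells of $I$. The children of these branches form a track of length $|I|$ on which $X\cup Y$ is short. Apply Lemma 1, Lemma 2(a) and (1). ∎

**Lemma 4 (Extension Lemma)** *Let $D$ be attainable. Consider a pattern of type $(a,b,\varphi)$ in $B$ whose bypasses consist of sufficiently deep cells. For every player set $X$ there is a set $Y\supseteq Z$, with all its terminals in $B$, such that*
$$\xi(Y\mid W\cup X\cup Y)-\frac{\kappa_B(Y)}\beta\le b\,\xi(Z\mid W\cup X\cup Z)+\Big(a+\varphi D-\frac1\beta+o(1)\Big)|L|.$$

*Proof* For each bypass, let $Y_J$ be the set that (2) provides for $J$ and $X_J$. Put $Y=Z\cup\bigcup_JY_J$ and $x_i=\xi_i(W\cup X\cup Z)$. Note that $x_i\le\pi_i$. By cross-monotonicity and (2),
$$\xi(Y\mid W\cup X\cup Y)\le x\Big(Z\setminus\bigcup_JX_J\Big)+\sum_J\Big(\frac{\kappa_{J^+}(Y_J)}\beta+(D+o(1))|J|\Big).$$
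By (1) and (P3),
$$\kappa_B(Y)\ge(1-o(1))|L|+\sum_J\kappa_{J^+}(Y_J).$$
Subtract $1/\beta$ times the second inequality from the first. By (P1) and (P2), the claim holds in expectation, and hence in some outcome. ∎

### 3.4 Reducing the Surplus

**Lemma 5** *Under the hypothesis of Theorem 2, if $D$ is attainable, then $D'=(\rho-1/\beta+\varphi D)/b$ is attainable and non-negative.*

*Proof* Let $X$ be short on $I$, and put $\eta=a+\varphi D-1/\beta$, so that $D'=1/2+\eta/b$.

For $\mu=2,\dots,M$, let $B_\mu$ be the union of the $\mu$-th branches of the cells of $I$. Place the straight pattern in each of these branches. Together they form a pattern of the same type in $B_\mu$, with player set $Z_\mu$. Its track has length $|I|$ and passes through all corners of $I$. Define
$$x_\mu=\xi(X\mid W\cup X\cup Z_\mu),\qquad z_\mu=\xi(Z_\mu\mid W\cup X\cup Z_\mu).$$
Lemma 1 gives $x_\mu+z_\mu\le(\frac12+o(1))|I|$. Lemma 4 gives a set $Y_\mu\supseteq Z_\mu$ with
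$$\sigma_\mu:=\xi(Y_\mu\mid W\cup X\cup Y_\mu)-\kappa_{B_\mu}(Y_\mu)/\beta\le bz_\mu+(\eta+o(1))|I|.$$
Every player of $Y_\mu$ has a terminal in $B_\mu$ that is not a corner of $I$. So the sets $Y_\mu$ are disjoint from each other and from $X$.

Apply cost recovery to $S=W\cup X\cup\bigcup_\mu Y_\mu$. Using (1) and cross-monotonicity, we obtain
$$\frac1\beta\sum_\mu\kappa_{B_\mu}(Y_\mu)\le\xi(S)\le C(W\cup X)+\sum_\mu\xi(Y_\mu\mid W\cup X\cup Y_\mu).$$
Since $C(W\cup X)\le1+|I|$, some $\mu$ satisfies $\sigma_\mu\ge-(1+|I|)/(M-1)$. By the choice of $M$, this is $-o(1)|I|$. As $b\le1$, it follows that $\sigma_\mu\le\sigma_\mu/b+o(1)|I|$. Therefore
$$-o(1)|I|\le x_\mu+\sigma_\mu\le x_\mu+z_\mu+(\eta/b+o(1))|I|\le(D'+o(1))|I|.\tag{3}$$

We have $\xi(X\mid W\cup X\cup Y_\mu)\le x_\mu$ and $\kappa_{I^+}(Y_\mu)\ge\kappa_{B_\mu}(Y_\mu)$. So (3) shows that $Y_\mu$ satisfies (2) with surplus $D'$. A method $\xi$ exists for every $N$ because the class achieves $\beta$. Letting $N\to\infty$ in (3) gives $D'\ge0$. ∎

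*Proof (Theorem 2)* Start from Lemma 3 and apply Lemma 5 repeatedly. Any fixed number of rounds needs only constant depth. Since $\varphi<b$, the resulting attainable surpluses converge to $(\rho-1/\beta)/(b-\varphi)$, so every larger number is attainable. They are non-negative from the first round on, so $\rho\ge1/\beta$. ∎

## 4 Prize-Collecting Steiner Forests with Terminal Sets

Let $q=1-1/K$ and $\rho_K=1-q^{K/2}$. Then $1/\rho_K\to\beta^*$ as $K\to\infty$.

**Theorem 3** *Let $K\ge4$ be even. If liftings of KLS or moat-based methods achieve $\beta$ for $K$-PCSF, then $\beta\ge1/\rho_K$. In particular, neither class achieves a factor below $\beta^*$ for arbitrary terminal sets.*

### 4.1 Construction of the Pattern

We define straight patterns $\mathcal P_0,\mathcal P_1,\dots$ in a branch $B$. In $\mathcal P_0$, the track consists of the children of $B$, the players are the chain of $B$, and there are no bypasses. By Lemma 2(a), its type is $(0,1,0)$.

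The pattern $\mathcal P_{m+1}$ is built as follows.

1. Place a copy of $\mathcal P_m$ in the first branch of each child of $B$. Divide the $N$ copies into bundles of $K$ consecutive ones.
2. Refine the tracks of all copies and concatenate them to obtain $L$. Call the corners created by the refinement *sites*. The *weight* of a site is the length of the two cells of $L$ that meet there.
3. For each bundle and each position of a site within a copy, add a player who owns the $K$ sites at this position. His penalty is their common weight.
4. Choose $g\in\{1,\dots,K\}$ uniformly. In each bundle, the $g$-th copy becomes a single bypass, consisting of its unrefined track and all its players. The other copies draw their own bypasses.

The new players have span at most $K|B|/N$ and total penalty at most $|L|/K$. Refinement uses only first branches, so the disjointness requirements hold.

### 4.2 Type of the Pattern

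**Lemma 6** *The pattern $\mathcal P_m$ has type*
$$a_m=1-q^m-\frac{mq^m}K,\qquad b_m=q^m,\qquad\varphi_m=1-q^m.\tag{4}$$

*Proof* We use induction. Each copy is chosen with probability $1/K$, so (P1) holds with $\varphi_{m+1}=1/K+q\varphi_m$.

Let $Z'$ be the set of new players. Up to $o(1)|L|$, the expectation in (P2) is at most
$$x(Z')+q\big(a_m|L|+b_m\,x(Z\setminus Z')\big)=qa_m|L|+(1-qb_m)\,x(Z')+qb_m\,x(Z).$$
Since $x(Z')\le|L|/K$, we may take $b_{m+1}=qb_m$ and $a_{m+1}=qa_m+(1-qb_m)/K$. The values in (4) solve these recurrences.

For (P3), each copy that is not chosen contributes a $1-o(1)$ fraction of its length by induction. In a chosen copy, consider the first branch of any cell of the unrefined track. Each of its joints belongs to a new player whose other terminals lie in other copies, and whose penalty is the length of a child of this branch. By Lemma 2(b), the branch contributes a $1-1/N$ fraction of its length. Each new player has exactly one terminal in a chosen copy, so the contributions add up by (1). ∎

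*Proof (Theorem 3)* Take $m=K/2$. Then $a_m+b_m/2=\rho_K$. Bernoulli's inequality gives $q^m>1/2$, so $\varphi_m<b_m$, and Theorem 2 applies. ∎

## 5 Prize-Collecting Steiner Forest Problem

In Section 4, a player with $K$ terminals is affected by each of $K$ alternative bypasses. For pairs we obtain four alternatives by nesting two bypasses around each terminal.

**Theorem 4** *If liftings of KLS or moat-based methods achieve $\beta$ for PCSF, then $\beta\ge16/7$. Moreover, every surplus $D>\frac76-\frac8{3\beta}$ is then attainable using pairs only.*

### 5.1 Construction of the Pattern

For a cell $e$, let $O_e$ be the track formed by the children of its first branch, and let $H_e$ be the chain of that branch. Divide the children of a branch $B$ into consecutive couples, each with a left and a right member. In each child $e$ of $B$, do the following.

1. Add the players $H_e$.
2. In the first branch of each cell of $O_e$, call the odd children *gaps* and the even children *blocks*.
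3. For each block $f$, add the players $H_f$. Call the joints of the first branches of the cells of $O_f$ *sites*. Let $s$ be the length of the children of these branches.

Finally, pair each site in the left member of a couple with the corresponding site in the right member. These *light* players have penalty $s$.

The track $L$ consists of the gaps and the refinements of the tracks $O_f$. All players have span at most $|B|/N$. The light players with a site in a given block $f$ have total penalty $(1-1/N)|f|$. Hence all light players together have penalty at most $|B|/4$.

To draw the bypasses, choose a side, left or right, uniformly. With probability $1/2$, use $(O_e,H_e)$ for all children $e$ on that side. Otherwise use $(O_f,H_f)$ for all blocks $f$ on that side. As before, the disjointness requirements hold because $L$ uses only first branches.

### 5.2 Type of the Pattern

**Lemma 7** *This is a straight pattern of type $(1/16,\,3/4,\,3/8)$.*

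*Proof* The bypasses have total length $|B|/2$ or $|B|/4$ with equal probability, which gives (P1). Each chain player belongs to a bypass with probability $1/4$, and the light players never do. So the expectation in (P2) is at most $\frac34x(Z)+\frac14\cdot\frac{|B|}4$.

For (P3), fix a child $e$ of $B$. First, each block $f$ in $e$ contributes $(1-1/N)|f|$.

- If $O_f$ is not a bypass, apply Lemma 2(a) to $H_f$.
- If $O_f$ is a bypass, apply Lemma 2(b) to the first branch of each of its cells, using the light players at the joints.

Second, the edges of $e$ outside the blocks contribute $(1-o(1))|e|/2$.

- If $O_e$ is not a bypass, then connecting $H_e$ requires crossing $N-1$ cells of $O_e$. Each crossing follows one branch, and so pays at least half the length of the cell outside the blocks.
- If $O_e$ is a bypass, apply Lemma 2(b) to the $N/2$ gaps in each of its cells. Here $P_j$ consists of the light players with a site in the block after the $j$-th gap, and $\theta=1-1/N$.

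In any outcome, each light player is used at most once. The edge sets used are disjoint and avoid all sets $J^+$. Now (1) gives (P3). ∎

*Proof (Theorem 4)* Apply Theorem 2 with $\rho=7/16$ and $b-\varphi=3/8$. ∎

## 6 A Stronger Bound for Moat-Based Methods

For moat-based methods, Lemma 1 also holds for tracks that are not shortest paths. This lets us route a single pair through $K$ alternatives in series.

**Theorem 5** *If moat-based methods achieve $\beta$ for PCSF, then $\beta\ge(6\beta^*+16)/13>2.403$.*

### 6.1 Construction of the Pattern

We define patterns $\mathcal Q_m$ on a branch $B$, attaching closed cells to the graph as we go. The edge set of the pattern is $B$ together with these cells. Its track runs between the poles of $B$ and has length $\omega_m|B|$, where $\omega_m\ge1$ depends only on $m$, $K$ and $N$.

Let $\mathcal Q_0=\mathcal P_0$. The pattern $\mathcal Q_{m+1}$ has $K$ *layers* of copies of $\mathcal Q_m$. Layer 1 has one copy on the first branch of each child of $B$. For $g=1,\dots,K$, refine the tracks of layer $g$, and define sites and weights as in Section 4.1. At each site $v$ of weight $s$, do the following.

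- If $g<K$, attach a closed cell of length $s/\omega_m$ at $v$, and place a copy of $\mathcal Q_m$ on its first branch. This copy has a closed track of length $s$ and belongs to layer $g+1$.
- If $g=K$, add a player with penalty $s$. He owns $v$ and the first pole of the child of $B$ from which $v$ descends.

Splicing the refined tracks together at the attachment vertices gives $L$. Both terminals of a new player lie on the part of $L$ that descends from one child of $B$. This part has length $|L|/N$, so the players are short on $L$.

To draw the bypasses, choose one layer uniformly. Each copy in this layer becomes a single bypass, with its unrefined track and all its players. The other copies draw their own bypasses. Refinements and attachments use only first branches, so the disjointness requirements hold.

### 6.2 Type of the Pattern

**Lemma 8** *The pattern $\mathcal Q_m$ has the type given in (4).*

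*Proof* The sites of a track have total weight $1-1/N$ times its length. Hence layer $g$ has length $(1-1/N)^{g-1}\omega_m|B|=(1/K+o(1))|L|$, and the new players have total penalty at most $|L|/K$. Each copy is chosen with probability $1/K$. So (P1) and (P2) follow from the same recurrences as in Lemma 6.

For (P3), the copies outside the chosen layer contribute by induction, since cells attached at a single vertex do not change their local costs. Let $v$ be a site of weight $s$ in the chosen layer $g$. The new players with a terminal at $v$, or hanging from $v$, have total penalty $(1-1/N)^{K-g}s$. To be connected, each of them must leave the branch of $v$ through a pole. Thus Lemma 2(b) applies, with $\theta=1-o(1)$, to the first branch of every cell of every unrefined track in layer $g$. Each new player belongs to exactly one site of this layer, so the contributions add up by (1). ∎

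*Proof (Theorem 5)* Place $\mathcal Q_m$ with $m=K/2$ on a branch of the root, and let $D>\frac76-\frac8{3\beta}$. This surplus is attainable by Theorem 4. All cells of the pattern have depth $h-O(K)$, which is large enough if $h$ is.

Apply Lemma 4 with $X=W=\emptyset$. Its left-hand side is non-negative by cost recovery, and $\xi(Z)\le(\frac12+o(1))|L|$ by Lemma 1. Letting $N\to\infty$, we obtain
$$1/\beta\le a_m+b_m/2+\varphi_mD=\rho_K(1+D).$$
Now let $D$ decrease to its bound, and then let $K\to\infty$. This gives $\beta^*/\beta\le\frac{13}6-\frac8{3\beta}$, which is the claim. ∎

## 7 A Moat-Based Lifting

We now show that Theorem 3 is tight and that the factor 3 of [4] can be improved within both classes.

**Theorem 6** *For arbitrary terminal sets and every $\beta\ge\beta^*$, there is a cross-monotonic and $\beta$-budget balanced lifting of KLS that is moat-based with $A=1/2$. For rational $\beta$, the shares and a solution of cost at most $\beta\,\xi(S)$ can be computed in polynomial time. For pairs and fixed $\beta$, its Moulin mechanism is $O(\log^2k)$-approximate.*

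*Remark 1* A different method is needed, because the factor 3 is tight for PSF. Take two paths of $n^2$ unit edges, joined by one edge of cost $n^2$. Pair corresponding vertices of the two paths, with penalty 1. Cover each path by $n$ consecutive pairs of length $n$ with very large penalties. The optimum is $3n^2$. In PSF, all path edges are tight at time $1/2$, and the shares then sum to $n^2+1$. Only $O(n)$ is collected afterwards.

### 7.1 Cost Share Definition

Let $\psi(u)=(\beta-1+u)/2$. We let a parameter $u$ run from 0 to 1 and maintain a shrinking set $S_u$, starting with $S_0=S$. While player $i$ is present, he accumulates
$$z_i(u)=\int_0^u\bar\xi_i(S_t)\,dt.$$
He is *dropped* at the first time $p_i<1$ at which $z_i(p_i)=\pi_i\psi(p_i)$. If there is no such time, put $p_i=1$. The set $S_u$ changes at most $|S|$ times, and each change is found by solving linear equations.

A dropped player pays $\xi_i(S)=\pi_i$. Every other player pays
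$$\xi_i(S)=\min\Big\{\pi_i,\ \frac2\beta z_i(1)+\Big(1-\frac2\beta\Big)\bar\xi_i(S)\Big\}.$$
Suppose that $\bar\xi_i(S)<\pi_i$ for all $i\in S$. Since $\psi(u)>u$, nobody is dropped, and $\xi_i(S)=\bar\xi_i(S)$. Thus $\xi$ is a lifting.

### 7.2 Cross-Monotonicity

**Lemma 9** *The method $\xi$ is cross-monotonic.*

*Proof* Let $S\subseteq S'$. We claim that $S_u\subseteq S'_u$ for all $u$. Otherwise, consider the first time $u$ at which some $i\in S_u$ is dropped in the run on $S'$. The inclusion holds before time $u$. Cross-monotonicity of $\bar\xi$ then gives $z_i(u)\ge z'_i(u)=\pi_i\psi(u)$, which contradicts $i\in S_u$.

A player who is dropped in the run on $S$ pays $\pi_i$, the largest possible share. Any other player survives both runs, and both $z_i(1)$ and his KLS share are no larger in the run on $S'$. ∎

### 7.3 Competitiveness

**Lemma 10** *The method $\xi$ is competitive and moat-based with $A=1/2$.*

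*Proof* As $\beta\ge\beta^*$, we have $\int_0^1du/\psi(u)=2\ln\frac\beta{\beta-1}\le1$. So there is a probability density $f$ on $[0,1]$ with $f\ge1/\psi\ge2/\beta$. We claim that
$$\xi_i(S)\le\int_0^{p_i}f(u)\,\bar\xi_i(S_u)\,du.\tag{5}$$
For a dropped player, this follows from $\pi_i=z_i(p_i)/\psi(p_i)$, because $\psi$ is increasing. For any other player, write $f=2/\beta+(f-2/\beta)$ and use $\bar\xi_i(S_u)\ge\bar\xi_i(S)$ in the second term.

Let $T$ be the set of players connected in an optimal solution for $S$. We have $\bar\xi(T\cap S_u\mid S_u)\le\bar C(T)$ for all $u$, so (5) gives $\xi(T\mid S)\le\bar C(T)$. The remaining players pay at most their penalties. This proves competitiveness.

Finally, average the moat weights of the KLS runs on the sets $S_u$ with density $f$. By (5), the result satisfies all three conditions for a moat-based method. ∎

### 7.4 Cost Recovery

**Lemma 11** *For some $u$, buying the KLS forest of $S_u$ and paying the penalties of $S\setminus S_u$ costs at most $\beta\,\xi(S)$.*

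*Proof* For uniform $u\in[0,1]$, Theorem 1 bounds the expected cost by
$$\sum_{i\in S}\big(2z_i(p_i)+(1-p_i)\pi_i\big).$$
The term of a dropped player equals $\beta\pi_i$. For any other player, $z_i(1)\le\pi_i\psi(1)=\beta\pi_i/2$, and therefore $2z_i(1)\le\beta\xi_i(S)$. ∎

We return the cheapest of these at most $|S|+1$ solutions.

### 7.5 Social Cost Approximation

We use the partition into high and low valuations from [4]. The next lemma, together with Theorem 1, completes the proof of Theorem 6.

**Lemma 12** *If $M(\bar\xi)$ is $\alpha$-approximate on every subset of $U$, then $M(\xi)$ is $(\alpha+\beta)$-approximate.*

*Proof* Let $S$ be the output of $M(\xi)$. Let $O$ minimize the social cost, and let $T\subseteq O$ be the players connected in an optimal solution for $O$. The players of $S$ accept their shares, so
$$C(S)\le\beta\,\xi(S)\le\beta\big(C(S\cap O)+v(S\setminus O)\big)\le\beta\,\Pi(O).$$

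Let $U'=\{i:v_i<\pi_i\}$, and let $S'$ be the output of $M(\bar\xi)$ on $U'$. Since $\xi$ is a lifting, $\xi_i(S')=\bar\xi_i(S')\le v_i$ for all $i\in S'$. By cross-monotonicity, $M(\xi)$ never rejects a player of $S'$. It never rejects a player outside $U'$ either, because shares are at most penalties. Hence
$$v(U\setminus S)\le v(U'\setminus S')\le\alpha\big(\bar C(T\cap U')+v(U'\setminus T)\big)\le\alpha\,\Pi(O).$$
The last step uses $v(U'\setminus T)\le\pi(O\setminus T)+v(U\setminus O)$. ∎

## 8 Conclusions

Penalties strictly increase the best budget balance factor of both liftings of KLS and moat-based methods. For arbitrary terminal sets it rises from 2 to exactly $\beta^*$. For pairs we have not determined the exact value. It lies in $[16/7,\beta^*]$ for liftings and in $[2.403,\beta^*]$ for moat-based methods.

We leave open whether an unrestricted cross-monotonic method can be 2-budget balanced for PCSF. By Theorems 4 and 5, such a method must depart from KLS even on player sets where no penalty is reached, and it must sometimes charge more than any moat packing of bounded width can certify.
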